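# A Short Convergence Proof for Regularized and Kernel-Step Constraint-Reduced Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winternitz, Tits and Absil (JOTA, 160(1):127–157, 2014) introduced two constraint-reduced primal-dual interior-point algorithms for linear optimization that tolerate rank-deficient working sets. Their convergence proofs adapt, lemma by lemma, the analyses of two earlier papers and an electronic supplement. We give a short, self-contained proof that treats both algorithms at once. If the primal problem is feasible and the starting point is strictly dual feasible, the dual iterates converge to a stationary point. That point is optimal if the gradients of the constraints active there are linearly independent. If, in addition, the dual solution is unique, the primal-dual iterates converge q-quadratically. The proof uses only linear algebra and linear programming duality.

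**Key words:** linear optimization, constraint reduction, primal-dual interior-point, affine scaling, regularization, quadratic convergence

**AMS Subject Classification:** 90C51; 90C05; 65K05

## 1 Introduction

When a linear optimization problem has far more inequality constraints than variables, an interior-point method can save much work by building each search direction from a small working set of constraints. Such "constraint-reduced" primal-dual methods were analyzed in [TAW06] and [WNTO12] for working sets whose gradients span the whole space. Two algorithms that need no such condition were proposed in [WTA14]. *Regularized rPDAS* adds a multiple of the identity to the normal matrix. *Kernel-Step rPDAS* moves in the kernel of that matrix whenever the normal equations have no solution. The main result of [WTA14] is that, under suitable nondegeneracy assumptions, both converge globally (Theorems 4.3 and 4.15) and q-quadratically (Theorems 4.6 and 4.17).

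The proofs in [WTA14] describe changes to be made in earlier ones. The global part rests on a chain of lemmas in [WNTO12] and [TAW06], on the boundedness of scaled pseudo-inverses [Dik74, Ste89], and on an inequality from [Sai96]. The local part follows the supplement of [WNTO12] and compares the reduced, unreduced and exact Newton directions through their Jacobians. The closest later analysis we know is that of Laiu and Tits [LT19], given in two appendices. It concerns a predictor-corrector method for quadratic programming, with a different regularization update and an explicit cap on the multipliers.

In this paper we prove the four theorems directly, for the full range of parameters allowed in [WTA14]. There are three simplifications.

- One identity, read in two ways, gives both external bounds.
- One case distinction, on whether the multipliers of the active constraints stay away from zero, gives global convergence.
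- Two componentwise estimates give quadratic convergence, with no Jacobian and no comparison with Newton's method.

Several ideas are borrowed. Deducing convergence of the iterates from a bound on the step by the objective gain is classical in affine scaling [TL92, Sai96], and was brought to constraint reduction in [HT12, WNTO12]. That a negative multiplier estimate makes a slack grow goes back to Dikin (see [VL90]). Using a lower bound on the multipliers to prevent jamming comes from the line of work [PTH88, TZ94, TAW06]. From [WTA14] we take the treatment of the regularization as extra columns, and the use of an inactive working constraint to bound the regularization parameter.

Two side results of [WTA14] are not reproved in full. Its statements on subsequential convergence of the multiplier estimates (Propositions 4.4 and 4.16) are obtained here only under linear independence at the limit. Its extension to infeasible starting points is not treated.

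Section 2 fixes notation, and section 3 proves the bounds on the linear systems. Section 4 states and analyzes the algorithms. Section 5 closes with some remarks.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have columns $a_i$, $i\in\mathbf n:=\{1,\dots,n\}$. As in [WTA14], let $b\ne0$. The primal and dual problems are

$$
\min\{c^Tx \mid Ax=b,\ x\ge0\}\qquad\text{and}\qquad \max\{b^Ty\mid A^Ty\le c\}. \tag{1}
$$

The dual feasible set is $F$ and the dual solution set is $F^*$. For $y\in F$, the slack vector is $s:=c-A^Ty$ and the active set is $I(y):=\{i\mid s_i=0\}$.

A *multiplier* for $y\in F$ is a vector $x$, of any sign, with $Ax=b$ and $x_i=0$ for $i\notin I(y)$. A point that has a multiplier is *stationary*. If the multiplier is nonnegative, then $x$ and $y$ solve (1), since $c^Tx-b^Ty=x^Ts=0$.

An index set used as a subscript selects columns of $A$ or components of a vector. We write $X:=\operatorname{diag}(x)$, $S:=\operatorname{diag}(s)$, $[v]_-$ for the componentwise minimum of $v$ and $0$, and $\mathcal R$, $\mathcal N$ for range and kernel. Norms are Euclidean. The iteration index $k$ is a superscript and is usually omitted; a superscript $+$ refers to the next iterate.

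## 3 Bounds on the linear systems

Both inequalities below are known: see [Dik74, Ste89, Tod90] for the first and [TL92, Sai96] for the second. Sign patterns also underlie the arguments of [Ste89, Tod90]. The proof given here obtains the two together.

**Lemma 3.1.** *Given a matrix $B$ and a vector $b$, there is $C>0$ such that*

$$
\|DB^Tu\|\le C\qquad\text{and}\qquad\|u\|\le C\,b^Tu
$$

*whenever $D$ is diagonal and positive definite, $u\in\mathcal R(B)$, and $BDB^Tu=b$.*

*Proof.* For such a pair $(D,u)$, put $g:=B^Tu$ and $v:=Dg$. Then $Bv=b$, and $v$ and $g$ have the same vector of signs ($+$, $-$ or $0$). Sort the pairs into finitely many classes according to this vector. It suffices to find $C$ for one class.

Fix a member $(\bar D,\bar u)$ of the class, with vectors $\bar g$ and $\bar v$. Every member then satisfies

$$
\sum_i|v_i||\bar g_i|=v^TB^T\bar u=b^T\bar u,\qquad
\sum_i|\bar v_i||g_i|=\bar v^TB^Tu=b^Tu. \tag{2}
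$$

The vectors $v,g,\bar v,\bar g$ have the same support. Hence the first equation bounds $\|v\|$, and the second bounds $\|g\|$ by a constant times $b^Tu$. Since $B^T$ is injective on $\mathcal R(B)$, $\|u\|$ is at most a constant times $\|g\|$. ∎

## 4 The algorithms and their convergence

### 4.1 Standing assumption and $Q$-selection rule

**Assumption 1.** The primal problem is feasible, and some $y$ satisfies $A^Ty<c$.

Nothing is assumed about the rank of $A$. Fix $\epsilon\in(0,\infty]$ and an integer $M\in\{m,\dots,n\}$ such that $|I(y)|\le M$ for all $y\in F$.

**Rule 4.1.** Choose $M$ indices with smallest slacks, breaking ties arbitrarily. The working set $Q\subseteq\mathbf n$ is any set with $|Q|>m$ that contains each chosen index $i$ for which $s_i\le\epsilon$.

Let $\bar s$ be the minimum of $\epsilon$ and the $M$th smallest slack. The rule gives

$$
s_i\ge\bar s\qquad(i\notin Q). \tag{3}
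$$

### 4.2 Algorithm details

The remaining parameters are $\beta,\theta\in(0,1)$, $\bar\chi,\bar\delta\in(0,\infty)$ and $\xi\in(0,\infty]$. Both algorithms start from $x^0>0$ and $y^0$ with $s^0>0$. An iteration selects $Q$ by Rule 4.1 and then proceeds in three steps.

**Step 1: Direction.** Consider the normal equations

$$
(A_QX_QS_Q^{-1}A_Q^T+\delta I_m)\,\Delta y=b. \tag{4}
$$

- *Algorithm 1 (Regularized rPDAS)* solves (4) with the current $\delta>0$, starting from $\delta^0:=\bar\delta$.
- *Algorithm 2 (Kernel-Step rPDAS)* has $\delta:=0$ throughout. If $b\in\mathcal R(A_Q)$, then $\Delta y$ is the least-norm solution of (4), which lies in $\mathcal R(A_Q)$. Otherwise $\Delta y$ is the orthogonal projection of $b$ on $\mathcal N(A_Q^T)$, and the iteration is a *kernel step*.

In all cases, set

$$
r:=\|\Delta y\|,\qquad w_i:=\frac{a_i^T\Delta y}{s_i}\ \ (i\in\mathbf n),\qquad
\tilde x_i:=\begin{cases}w_ix_i,&i\in Q,\\0,&i\notin Q,\end{cases}\qquad
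\phi:=\|[\tilde x]_-\|^2+r^2. \tag{5}
$$

**Step 2: Step lengths.** Set

$$
\bar t_d:=\frac1{\max\{1,\ \max_{i\in\mathbf n}w_i\}},\qquad
\bar t_p:=\frac1{\max\{1,\ \max_{i\in Q}(1-w_i)\}}, \tag{6}
$$

$$
t_d:=\max\{\beta\bar t_d,\ \bar t_d-r\},\qquad t_p:=\max\{\beta\bar t_p,\ \bar t_p-r\}. \tag{7}
$$

In a kernel step, let $\ell$ be an index maximizing $w_i$, and use instead

$$
t_d:=\frac{s_\ell-\theta\bar s}{w_\ell s_\ell}. \tag{8}
$$

**Step 3: Updates.** Set

$$
y^+:=y+t_d\Delta y,\qquad\text{so that}\qquad s_i^+=(1-t_dw_i)s_i, \tag{9}
$$

$$
x_i^+:=\begin{cases}\max\{\min\{\phi,\xi\},\ (1-t_p)x_i+t_p\tilde x_i\},&i\in Q,\\[2pt]
\min\{\mu^+/s_i^+,\ \bar\chi\},&i\notin Q,\end{cases} \tag{10}
$$

where $\mu^+:=(x_Q^+)^Ts_Q^+/|Q|$. Algorithm 1 also sets $\delta^+:=\min\{\phi,\bar\delta\}$.

These are exactly the algorithms of [WTA14]. The directions used there are $\Delta s_i=-w_is_i$ and, for $i\in Q$, $\Delta x_i=(w_i-1)x_i$, so (6) is the usual ratio test. All statements below apply to both algorithms.

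### 4.3 Global convergence

There is a constant $C$, depending only on $A$ and $b$, such that at every iteration

$$
\|\tilde x\|\le C,\qquad 0<r\le C\,b^T\Delta y. \tag{11}
$$

For Algorithm 1, apply Lemma 3.1 with $B=[A_Q\ \ I_m]$ and $D=\operatorname{diag}(X_QS_Q^{-1},\delta I_m)$. For the non-kernel steps of Algorithm 2, apply it with $B=A_Q$ and $D=X_QS_Q^{-1}$. There are finitely many sets $Q$, and $r>0$ because $b\ne0$. In a kernel step, $\tilde x=0$, and $\Delta y$ is one of finitely many vectors, each satisfying $b^T\Delta y=r^2>0$.

**Proposition 4.1.** *Suppose Assumption 1 holds. Then the iteration is well defined, with $x^k>0$ and $s^k>0$, and $y^k$ converges to some $y^*\in F$. For all large $k$, $I(y^*)\subseteq Q^k$ and iteration $k$ is not a kernel step.*

*Proof.* Let $\hat x$ be primal feasible. Outside kernel steps, $0<t_d<\bar t_d$, so $s^+>0$.

In a kernel step, $\sum_i\hat x_is_iw_i=b^T\Delta y>0$, so $w_\ell>0$. Since $w_Q=0$, we have $\ell\notin Q$. Then (3) and (8) give $t_d>0$ and

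$$
\frac{s_i^+}{s_i}\ \ge\ \frac{s_\ell^+}{s_\ell}=\frac{\theta\bar s}{s_\ell}\in(0,\theta]\qquad(i\in\mathbf n).
$$

So $s^+>0$ here too. In both cases $\phi>0$, so $x^+>0$ and, in Algorithm 1, $\delta^+>0$.

By (11) and weak duality,

$$
\sum_{k=0}^{p-1}\|y^{k+1}-y^k\|\le C\,b^T(y^p-y^0)\le C\,(c^T\hat x-b^Ty^0)\qquad\text{for all }p.
$$

Hence $y^k$ converges to some $y^*\in F$. For large $k$, the slacks indexed by $I(y^*)$ are smaller than $\epsilon$ and than all other slacks. There are at most $M$ of them, so $I(y^*)\subseteq Q^k$.

For $i\notin I(y^*)$ we have $s_i^{k+1}/s_i^k\to1$. A kernel step makes this ratio at most $\theta$ for an index outside $Q^k$, which is impossible for large $k$. ∎

Put $J:=I(y^*)$ and $N:=\mathbf n\setminus J$. From now on we discard finitely many iterations, so that $J\subseteq Q$ and no kernel step occurs. Constants in $O(\cdot)$ may depend on the run but not on $k$. The slacks indexed by $N$ are bounded away from zero, so

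$$
w_i=\tilde x_i/x_i\quad(i\in J),\qquad w_i=O(r)\quad(i\in N). \tag{12}
$$

Equation (4) reads $A\tilde x+\delta\Delta y=b$. Together with (12), this gives

$$
\tilde x_N=O(\|x_N\|\,r),\qquad A_J\tilde x_J-b=O\big((\|x_N\|+\delta)\,r\big). \tag{13}
$$

Since $\delta\le\bar\delta$, both right-hand sides are $O(\rho)$, where

$$
\rho:=(1+\|x\|)\,r.
$$

**Lemma 4.2.** *Suppose Assumption 1 holds. Then at least one of the following is true:*

*(a) $\rho^k\to0$;*

*(b) $\rho^k\to0$ and $[\tilde x^k]_-\to0$ on some infinite index set.*

*Proof.* Since $0<t_p<1$, (10) gives

$$
x_i^+\le\max\{\min\{\phi,\xi\},\ x_i,\ \tilde x_i,\ \bar\chi\}\qquad(i\in\mathbf n). \tag{14}
$$

As $\tilde x^k$ is bounded, $x^k$ is therefore bounded if $\phi^k$ is bounded or $\xi$ is finite.

*Case 1: $x_i^k$ is bounded away from zero for every $i\in J$.* By (11) and (12), $w_i=O(1+r)$ for all $i$. Since $t_d\ge\beta\bar t_d$, (6) yields

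$$
\frac r{1+r}=O(t_dr)=O(\|y^+-y\|).
$$

Thus $r^k\to0$. Then $\phi^k$ is bounded, hence so is $x^k$, and (a) holds.

*Case 2: $x_j^{k+1}\to0$ on an infinite index set $K$, for some $j\in J$.* Since $x_j^+\ge\min\{\phi,\xi\}$, we have $\phi^k\to0$ on $K$. That is, $r^k\to0$ and $[\tilde x^k]_-\to0$ on $K$. If $\xi<\infty$, then $x^k$ is bounded and (b) holds.

Now let $\xi=\infty$. Take $L\ge\max\{\bar\chi,\,2\sup_k\|\tilde x^k\|\}$ so large that, at the first retained iteration,

$$
x_i\le x_j+L\qquad(i\in\mathbf n).
$$

These inequalities persist. For $i\notin Q$, we have $x_i^+\le\bar\chi\le L$. For $i\in Q$, the inequality holds for both $x$ and $\tilde x$, and it is preserved by taking a convex combination and then the maximum with a common number.

For large $k\in K$ we have $r\le1-\beta$, so $t_p\le1-r$ by (7). Then (10) gives $rx_j\le x_j^++\|[\tilde x]_-\|$, which tends to zero on $K$. Hence $r^kx_i^k\to0$ on $K$ for every $i$, and (b) holds. ∎

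**Theorem 4.3.** *Suppose Assumption 1 holds. Then $y^k$ converges to a stationary point $y^*$. If the vectors $a_i$, $i\in I(y^*)$, are linearly independent, then:*

*(i) $y^*\in F^*$, and its unique multiplier $x^*$ is primal optimal;*

*(ii) $\rho^k\to0$ and $\tilde x^k\to x^*$ on some infinite index set.*

*In particular, $y^*\in F^*$ if the active gradients are linearly independent at every point of $F$.*

*Proof.* Let $K$ be the set of all iterations if (a) holds in Lemma 4.2, and the index set of (b) otherwise. The sequence $\tilde x^k$ is bounded. By (13), each of its limit points on $K$ is a multiplier for $y^*$. So $y^*$ is stationary.

Under linear independence the multiplier $x^*$ is unique, so $\tilde x^k\to x^*$ on $K$. It remains to show that $x^*\ge0$. In case (b) this is immediate. In case (a), suppose $x_i^*<0$. Then $i\in J$, and $w_i^k<0$ for all large $k$ by (12). By (9), the positive sequence $s_i^k$ is eventually increasing, contradicting $s_i^k\to0$. ∎

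### 4.4 Quadratic local convergence

**Assumption 2.** $F^*=\{y^*\}$, $y^k\to y^*$, and the vectors $a_i$, $i\in I(y^*)$, are linearly independent.

By duality and $s^0>0$, this implies Assumption 1. So Theorem 4.3 applies, and we keep the notation and conventions of section 4.3.

The matrix $A_J$ is square and invertible, and $x_J^*>0$. Indeed, if $|J|<m$, take $u\ne0$ with $A_J^Tu=0$. If $x_j^*=0$ for some $j\in J$, take $u$ with $a_j^Tu=-1$ and $a_i^Tu=0$ for the other $i\in J$. In either case $b^Tu=(x_J^*)^TA_J^Tu=0$, so $y^*+tu\in F^*$ for small $t>0$, contradicting uniqueness.

Define the error

$$
E:=\|x-x^*\|+\|y-y^*\|.
$$

Since $|Q|>m=|J|$, some $i\in Q$ has $x_i^*=0$. For this $i$, (10) gives $\min\{\phi,\xi\}\le x_i^+\le E^+$. Hence $\delta^+\le\max\{1,\bar\delta/\xi\}\,E^+$, and so $\delta=O(E)$. Also $\|x_N\|\le E$ and $b=A_Jx_J^*$. Thus (13) and the invertibility of $A_J$ give

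$$
\tilde x-x^*=O(Er). \tag{15}
$$

We do not yet know that $E$ becomes small. The primal estimate below does not require this, and will be used to prove it.

**Lemma 4.4.** *Suppose Assumption 2 holds. There is $\rho_0>0$ such that, over the iterations with $\rho\le\rho_0$,*

$$
1-t_p=O(r),\qquad x^+-x^*=O\big(Er+r^2+\|y^+-y^*\|\big).
$$

*Proof.* Since $y^k$ is bounded, $Er=O(\rho)$. By (15), we can choose $\rho_0$ so that $\rho\le\rho_0$ implies $\tilde x_J>0$, and hence $w_J>0$. By (12), $1-w_i\le1+O(r)$ for all $i$. Therefore $1-t_p\le1-\bar t_p+r=O(r)$.

For $i\in Q$, put $v_i:=(1-t_p)x_i+t_p\tilde x_i$. Then

$$
v_i-x_i^*=(1-t_p)(x_i-x_i^*)+t_p(\tilde x_i-x_i^*)=O(Er).
$$

Since $x^*\ge0$, (10) gives $|x_i^+-x_i^*|\le\max\{\phi,|v_i-x_i^*|\}$. Since $x^*\ge0$ and $Er$ is bounded, we also have

$$
\phi\le\|\tilde x-x^*\|^2+r^2=O(Er+r^2).
$$

Hence $x_Q^+-x_Q^*=O(Er+r^2)$.

For $i\notin Q$ we have $i\in N$, so $x_i^*=0$ and $0<x_i^+\le\mu^+/s_i^+=O(\mu^+)$. Finally, $s^+$ is bounded and $s_J^+=A_J^T(y^*-y^+)$, so

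$$
|Q|\,\mu^+=(x_Q^+-x_Q^*)^Ts_Q^++(x_J^*)^Ts_J^+=O\big(Er+r^2+\|y^+-y^*\|\big).\qquad∎
$$

**Lemma 4.5.** *Suppose Assumption 2 holds. Over the iterations with $E\le E_0:=\frac12\min_{i\in J}x_i^*$,*

$$
r=O(E),\qquad 1-t_d=O(E),\qquad y^+-y^*=O(E^2).
$$

*Proof.* For $i\in J$ we have $x_i\ge E_0$ and $s_i=a_i^T(y^*-y)=O(E)$. By (11) and (12), $a_i^T\Delta y=s_i\tilde x_i/x_i=O(E)$. Since $A_J$ is invertible, $r=O(E)$.

Now (15) gives $\tilde x-x=O(E)$, and (12) becomes

$$
w_i=1+O(E)\quad(i\in J),\qquad w_i=O(E)\quad(i\in N).
$$

Hence $1-t_d\le1-\bar t_d+r=O(E)$. It follows that $s_i^+=(1-t_dw_i)s_i=O(E^2)$ for $i\in J$. The last claim follows from $s_J^+=A_J^T(y^*-y^+)$. ∎

**Theorem 4.6.** *Suppose Assumption 2 holds. Then $(x^k,y^k)\to(x^*,y^*)$ q-quadratically, $t_p^k\to1$, and $t_d^k\to1$.*

*Proof.* When $E\le E_0$, $x$ is bounded and Lemma 4.5 gives $\rho=O(E)$. So both lemmas apply when $E$ is small enough, and together they give $E^+=O(E^2)$. Thus there are $C_1,E_1>0$ such that

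$$
E\le E_1\quad\Longrightarrow\quad E^+\le C_1E^2\le E/2.
$$

By Theorem 4.3, $\rho^k\to0$ on an infinite index set $K$. Since $Er+r^2=O(\rho+\rho^2)$ and $y^k\to y^*$, Lemma 4.4 shows that $E^{k+1}\to0$ on $K$. Hence $E\le E_1$ at some iteration, and q-quadratic convergence follows. The claims about the step lengths follow from the two lemmas. ∎

## 5 Concluding Remarks

Theorem 4.3 above contains Theorems 4.3 and 4.15 of [WTA14], as well as Propositions 4.2 and 4.14 of that paper. Theorem 4.6 above is its Theorems 4.6 and 4.17. Once (11) and Proposition 4.1 are established, the two algorithms differ only by the term $\delta\Delta y$, which the estimates (13) and (15) absorb.

For optimality, linear independence is needed only at the limit point, and only in case (a) of Lemma 4.2. Whether it can be dropped altogether, a question raised in [WTA14], is not settled here.
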